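# A Short Proof of the Effectiveness of Sampling in Noisy Evolutionary Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms often counter noise by sampling, that is, by averaging $k$ evaluations of each solution. Qian et al. (2018) proved that this can reduce the expected running time of the (1+1)-EA from exponential to polynomial. They considered OneMax under one-bit noise with $p=1$, LeadingOnes under one-bit noise with $p=1/2$, and both problems under Gaussian noise of large but polynomial variance. In the first setting, the change occurs between $k=2$ and $k=3$. In this paper, we give short proofs of all these results, using only additive drift and standard tail bounds. All the lower bounds follow from one criterion and have the form $2^{\Omega(n)}$. For $k=3$, we bound the error of a comparison by that of a majority vote, and use the symmetry of mutation to cancel the main transition probabilities. In the first setting, the same argument gives expected running time $O(kn\log n)$ for every $k\ge 3$.

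## 1 Introduction

When fitness evaluations are noisy, an evolutionary algorithm (EA) may discard a good solution in favor of a bad one. Sampling makes such mistakes rarer, but multiplies the cost of every comparison by the sample size $k$. Running time analysis can decide whether the extra cost pays off.

Droste (2004) and Gießen and Kötzing (2016) showed that the (1+1)-EA without sampling tolerates little noise. Qian et al. (2018) then proved that sampling can bring an exponential speedup. Their main result consists of their Theorems 1–7 and Corollaries 1–2, which Table 1 summarizes.

| Problem and noise | Exponential time | Polynomial time |
|---|---|---|
| OneMax, one-bit, $p=1$ | $k=1,2$ | $k=3$: $O(n\log n)$, $n\ge18$ |
| LeadingOnes, one-bit, $p=1/2$ | $k=1$ | $k=10n^4$: $O(n^6)$ |
| OneMax, Gaussian, $\sigma^2\ge1$ | $k=1$ | $k=\lceil n\sigma^2/\log n\rceil$ |
| LeadingOnes, Gaussian, $\sigma^2\ge n^2$ | $k=1$ | $k=\lceil 12en^2\sigma^2\rceil$ |

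*Table 1: Expected running time of the (1+1)-EA. The last two upper bounds assume that $\sigma^2$ is polynomially bounded.*

The original proofs use four drift theorems and import three running time results from Gießen and Kötzing (2016). The first row is the most delicate. Its proof enumerates the outcomes of the noisy evaluations, estimates sums of mutation probabilities, and controls self-loops and jump lengths.

Later studies extended the other aspects of this picture. Qian et al. (2019) treated every one-bit noise probability, with $k=4n^3$ on OneMax. Dang-Nhu et al. (2018) and Sudholt (2021) gave general upper bounds under noise, and the latter also proved matching lower bounds for LeadingOnes. Doerr and Sutton (2019) and Bian et al. (2019) replaced the sample mean by the median.

We know of no later proof of the transition from $k=2$ to $k=3$. The general OneMax criteria of Gießen and Kötzing (see Lemmas 4 and 5 in arXiv:1711.00956) do not decide it. With $i$ 0-bits, they require a comparison error probability of at least $16i/n$ for the lower bound, and at most $i/(15n)$ away from the optimum for the upper bound. The actual probability is about $ki/n$ near the optimum for $k\le2$, and about $0.29\,i/n$ at $i=n/4$ for $k=3$.

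In this paper, we prove all of Table 1 with additive drift as the only drift theorem. There are three simplifications.

- Every lower bound reduces to one estimate: near the optimum, the number $i$ of 0-bits increases with probability at least $i/(2n)$. No self-loop or jump conditions need to be checked.
- For $k=3$, a wrong comparison needs a majority of misleading pairs of evaluations, so a union bound replaces the enumeration. We choose the distance function so that the probabilities of mutating to the two adjacent levels cancel from the drift.
- Each of the other three upper bounds reduces to a tail bound for a single comparison.

We also obtain stronger statements than those of Qian et al. (2018). The lower bounds are $2^{\Omega(n)}$, where the proofs of their Theorems 1, 6 and 7 give $2^{\Omega(n^{1/4})}$. The first row extends to all $k\ge3$, and the other rows hold with smaller samples. We do not revisit their additional results on other noise handling strategies and on the Trap problem.

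Section 2 gives the definitions and tools, together with the origins of the ideas we use. Sections 3 and 4 treat prior and posterior noise, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Noise Models

Let $f$ be the true fitness function on $\{0,1\}^n$, where $n\ge2$, and let $\tilde f(x)$ be a noisy evaluation of $x$. All evaluations are independent.

**Definition 1 (One-bit Noise).** With probability $1-p$, $\tilde f(x)=f(x)$. Otherwise, $\tilde f(x)$ is the true fitness of a copy of $x$ in which one uniformly chosen bit is flipped.

**Definition 2 (Additive Gaussian Noise).** $\tilde f(x)=f(x)+\delta$, where $\delta\sim\mathcal N(\theta,\sigma^2)$ and $\sigma>0$.

### 2.2 Optimization Problems

We maximize OneMax, $f(x)=\sum_{j=1}^n x_j$, or LeadingOnes, $f(x)=\sum_{j=1}^n x_1\cdots x_j$. Both take values in $\{0,\dots,n\}$ and have the unique optimum $1^n$. We write $|x|_0$ for the number of 0-bits of $x$, and call it the *level* of $x$.

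### 2.3 Evolutionary Algorithms and Sampling

Let $\hat f(x)$ be the average of $k$ fresh noisy evaluations of $x$. Thus $k=1$ means no sampling.

**Algorithm 1 ((1+1)-EA with Sampling).** Choose $x\in\{0,1\}^n$ uniformly, and repeat:

1. Create $x'$ by flipping each bit of $x$ independently with probability $1/n$.
2. Compute $\hat f(x')$ and $\hat f(x)$ afresh. If $\hat f(x')\ge\hat f(x)$, replace $x$ by $x'$.

Let $\xi_t$ be the solution after $t$ iterations, and let $\tau=\min\{t:\xi_t=1^n\}$. As in (Qian et al., 2018), the expected running time is $k+2k\,\mathbb E[\tau]$.

Mutation flips one specified bit and no other with probability $\frac1n(1-\frac1n)^{n-1}$. This is at least $\frac1{en}$, and it is at most $\frac2{5n}$ for $n\ge7$.

### 2.4 Analysis Tools

For a distance function $V\ge0$ with $V(1^n)=0$, the drift is
$$\Delta(x)=\mathbb E[V(\xi_t)-V(\xi_{t+1})\mid\xi_t=x].$$

**Lemma 1 (Additive Drift (He and Yao, 2001)).** *Let $c>0$. If $\Delta(x)\ge c$ for all $x\ne1^n$, then $\mathbb E[\tau\mid\xi_0]\le V(\xi_0)/c$. If $\Delta(x)\le c$ for all $x\ne1^n$, then $\mathbb E[\tau\mid\xi_0]\ge V(\xi_0)/c$.*

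Our lower bound criterion applies Lemma 1 to an exponential distance function. Exponential rescaling goes back to Hajek (1982), and Antipov et al. (2019) combined it with additive drift in this way.

**Lemma 2.** *Let $s(x)$ be the probability that one iteration from $x$ increases the level. Suppose there is a constant $\varepsilon>0$ such that $s(x)\ge|x|_0/(2n)$ whenever $1\le|x|_0\le\varepsilon n$. Then $\mathbb E[\tau]=2^{\Omega(n)}$.*

*Proof.* We may assume $\varepsilon\le1/600$ and $n\ge7$. Put $i=|x|_0$, $u=i/n$, $\lambda=6/5$ and $V(x)=1-\lambda^{-i}$. If $i'$ is the next level, then $\lambda^i\Delta(x)=\mathbb E[\lambda^{i-i'}-1]$.

The level can decrease in two ways. Mutation may flip one 0-bit and nothing else, which has probability at most $2u/5$. Or it may flip exactly $a\ge2$ of the 0-bits, which has probability at most $\binom ia n^{-a}\le u^a/a!$ and gains at most $a$ levels. If the level increases, then $\lambda^{i-i'}-1\le-1/6$. Hence
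$$\lambda^i\Delta(x)\le\frac{2u}{5}\cdot\frac15+\sum_{a\ge2}\frac{(\lambda u)^a}{a!}-\frac{s(x)}6\le\frac{2u}{25}+2u^2-\frac{s(x)}6,$$
where we used $e^\lambda-1-\lambda<2$.

For $0<u\le\varepsilon$, the right side is at most $u(2u-\frac1{300})\le0$. For $u>\varepsilon$, it is at most 3. Thus $\Delta(x)\le3\lambda^{-\varepsilon n}$ and $V(x)\ge1/6$ for all $x\ne1^n$. Lemma 1 gives $\mathbb E[\tau]\ge(1-2^{-n})\lambda^{\varepsilon n}/18$. ∎

The next lemma is a simple form of the known principle that sufficiently rare comparison errors are harmless (Akimoto et al., 2015; Gießen and Kötzing, 2016).

**Lemma 3.** *Let $f$ be OneMax or LeadingOnes. If $P(\hat f(y)\ge\hat f(x))\le1/(4n^2)$ whenever $f(y)<f(x)$, then $\mathbb E[\tau]\le11n^2$.*

*Proof.* Take $V=n-f$. Flipping only the leftmost 0-bit improves $f$, and this offspring is accepted with probability at least $15/16$. A worse offspring loses at most $n$ and is accepted with probability at most $1/(4n^2)$. Hence $\Delta(x)\ge\frac{15}{16en}-\frac1{4n}\ge\frac1{11n}$ for $x\ne1^n$, and Lemma 1 applies. ∎

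## 3 Robustness to Prior Noise

### 3.1 The OneMax Problem

Under one-bit noise with $p=1$, an evaluation at level $i$ is one too high with probability $i/n$, and one too low otherwise.

Let $x$ and $y$ have levels $i<j$, and pair the $r$-th evaluation of $x$ with the $r$-th evaluation of $y$. Call a pair *inverted* if the noise lowers $x$ and raises $y$. The $k$ pairs are inverted independently, each with probability
$$q_{i,j}=\frac{j(n-i)}{n^2}.$$
Within a pair,
$$\tilde f(y)-\tilde f(x)\ \begin{cases}=2-(j-i)&\text{if the pair is inverted,}\\ \le-(j-i)&\text{otherwise.}\end{cases}\tag{1}$$

We begin with $k\le2$, where a single inversion can be enough to accept a worse solution.

**Theorem 1.** *On OneMax under one-bit noise with $p=1$, the (1+1)-EA with $k\in\{1,2\}$ has expected running time $2^{\Omega(n)}$.*

*Proof.* Let $i=|x|_0\ge1$ and $u=i/n\le1/4$. For $d\in\{1,2\}$, mutation flips $d$ 1-bits and nothing else with probability
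$$\binom{n-i}{d}\frac1{n^d}\Big(1-\frac1n\Big)^{n-d}\ge\frac{(1-2u)^d}{e\,d!}.$$

For $k=1$, both kinds of offspring are accepted if the pair is inverted, by Eq. (1). This has probability at least $u(1-u)$. Hence $s(x)\ge(\frac3{2e}-O(u))\,u$.

For $k=2$, an offspring with $d=1$ is accepted if both evaluations of the parent are lowered and at least one of its own is raised. This has probability at least $(1-u)^2(2u-u^2)$. Hence $s(x)\ge(\frac2e-O(u))\,u$.

The implied constants are absolute, and $\frac2e>\frac3{2e}>\frac12$. Thus Lemma 2 applies with a small enough $\varepsilon$. ∎

For $k=3$, Eq. (1) shows that $\hat f(y)\ge\hat f(x)$ requires two inverted pairs if $j=i+1$, and three if $j=i+2$. It is impossible for larger $j$. By the union bound,
$$P(\hat f(y)\ge\hat f(x))\le\begin{cases}3q_{i,j}^2&j=i+1,\\ q_{i,j}^3&j=i+2,\\ 0&j\ge i+3.\end{cases}\tag{2}$$

We combine Eq. (2) with a distance function that sums waiting times, as in the fitness-level method (Wegener, 2002) and variable drift (Johannsen, 2010). Keeping the exact mutation probabilities in this sum lets them cancel.

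**Theorem 2.** *On OneMax with $n\ge18$ under one-bit noise with $p=1$, the (1+1)-EA with $k=3$ satisfies $\mathbb E[\tau]\le5en(1+\ln n)$. Its expected running time is therefore $O(n\log n)$.*

*Proof.* Let $M_{i,j}$ be the probability that mutation takes a solution of level $i$ to level $j$. Then $M_{j,j-1}\ge j/(en)$. Mutation takes $x$ to $y$ and $y$ to $x$ with equal probability. Summing over two adjacent levels gives $\binom ni M_{i,i+1}=\binom n{i+1}M_{i+1,i}$, that is,
$$\frac{M_{i,i+1}}{M_{i+1,i}}=\frac{n-i}{i+1}.\tag{3}$$
For $|x|_0=i$, define
$$V(x)=\sum_{j=1}^i\frac1{M_{j,j-1}}\le en(1+\ln n).$$

Let $i\ge1$. Offspring below level $i-1$ can only add to the drift, and those above level $i+2$ are rejected. By Eq. (2), the other changes of level, where they exist, contribute as follows.

1. Level $i-1$ is proposed with probability $M_{i,i-1}$ and gains $1/M_{i,i-1}$. It adds at least $1-3q_{i-1,i}^2$.
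2. Level $i+1$ is proposed with probability $M_{i,i+1}$ and loses $1/M_{i+1,i}$. By Eq. (3), it subtracts at most $\frac{n-i}{i+1}\cdot3q_{i,i+1}^2$.
3. Level $i+2$ needs two 1-bits to flip, so it is proposed with probability at most $\frac{(n-i)^2}{2n^2}$. It is accepted with probability at most $q_{i,i+2}^3$ and loses at most $\frac{2en}{i+1}\le\frac{3en}{i+2}$.

Therefore
$$\Delta(x)\ge1-\frac{3i^2(n-i+1)^2}{n^4}-\frac{3(i+1)(n-i)^3}{n^4}-\frac{3e}2\cdot\frac{(i+2)^2(n-i)^5}{n^7}.$$

Drop one factor $(n-i)/n\le1$ from the last term. The AM–GM inequality gives $ab\le\frac14(a+b)^2$, $ab^3\le\frac{27}{256}(a+b)^4$ and $ab^2\le\frac4{27}(a+b)^3$ for $a,b\ge0$. Applying these to the three terms in turn yields
$$\Delta(x)\ge1-\Big(\frac3{16}+\frac{81}{256}\Big)\Big(1+\frac1n\Big)^4-\frac{8e}{243}\Big(1+\frac2n\Big)^6.\tag{4}$$
For $n\ge18$, this is at least $1-0.63-0.17=1/5$. Lemma 1 completes the proof. ∎

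Theorems 1 and 2 establish the first row of Table 1. The following extension is not needed for the table, but shows that there is no second transition at a larger sample size.

**Corollary 1.** *On OneMax under one-bit noise with $p=1$, the (1+1)-EA with any $k\ge3$ has expected running time $O(kn\log n)$ as $n\to\infty$, uniformly in $k$.*

*Proof.* Let $N\sim\mathrm{Bin}(k,q)$ count the inverted pairs. For $h\ge2$, Markov's inequality for $N(N-1)$ gives $P(N\ge h)\le\frac{k(k-1)}{h(h-1)}q^2$.

By Eq. (1), accepting an offspring one level worse requires $N\ge\lceil k/2\rceil$, which has probability at most $6q^2$. Rejecting an offspring one level better requires $N\ge\lfloor k/2\rfloor+1$, which has probability at most $4q^2$. The last two cases of Eq. (2) remain valid. So Eq. (4) becomes
$$\Delta(x)\ge1-\frac4{16}-\frac{162}{256}-\frac{8e}{243}-O(1/n),$$
which exceeds $1/50$ for large $n$. ∎

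### 3.2 The LeadingOnes Problem

We now take $p=1/2$. The lower bound is due to Gießen and Kötzing (2016). We derive it from Lemma 2 by a symmetry between parent and offspring. Sudholt (2021) used related symmetries of mutation and noise to prove an upper bound.

**Theorem 3.** *On LeadingOnes under one-bit noise with $p=1/2$, the (1+1)-EA with $k=1$ has expected running time $2^{\Omega(n)}$.*

*Proof.* Let $u=|x|_0/n<1$. Consider the event that mutation flips one 1-bit and nothing else, the offspring is evaluated without noise, and noise flips a 1-bit of the parent. Its probability is at least $\frac{1-u}e\cdot\frac12\cdot\frac{1-u}2$.

Given this event, the two strings actually evaluated are independent and identically distributed, since each is $x$ with a uniformly chosen 1-bit cleared. The offspring is therefore accepted with probability at least $1/2$. Thus $s(x)\ge(1-u)^2/(8e)\ge u/2$ for $u\le1/20$, and Lemma 2 applies. ∎

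For the upper bound, we follow Qian et al. (2018, 2021) in combining a gap between means with concentration. We obtain the gap by flipping the same bit in both solutions, which avoids computing any mean or variance. We use the inequality of Hoeffding (1963): if $S$ is a sum of $m$ independent variables, each confined to an interval of length $b$, then $P(S\le\mathbb E[S]-t)\le e^{-2t^2/(mb^2)}$ for $t>0$.

**Theorem 4.** *On LeadingOnes under one-bit noise with $p=1/2$, the (1+1)-EA with $k\ge32n^2\ln(2n)$ has expected running time $O(kn^2)$. In particular, $k=10n^4$ gives $O(n^6)$.*

*Proof.* Let $\ell=f(y)<f(x)$. Flip position $j$ in both strings, and subtract the resulting fitness of $y$ from that of $x$. The difference is $0$ for $j\le\ell$, at least $\ell-n$ for $j=\ell+1$, and at least $1$ for each of the other $n-\ell-1$ positions. These differences sum to at least $-1$. Without noise, the difference is at least 1. Hence
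$$\mathbb E[\hat f(x)-\hat f(y)]\ge\frac12-\frac1{2n}\ge\frac14.$$

The variable $\hat f(x)-\hat f(y)$ is a sum of $2k$ independent terms, each confined to an interval of length $n/k$. So
$$P(\hat f(y)\ge\hat f(x))\le e^{-k/(16n^2)}\le\frac1{4n^2},$$
and Lemma 3 applies. Finally, $10n^4\ge32n^2\ln(2n)$ for $n\ge3$. ∎

## 4 Robustness to Posterior Noise

Under additive Gaussian noise $\mathcal N(\theta,\sigma^2)$, the two problems can be handled together, because
$$\hat f(y)-\hat f(x)\sim\mathcal N\big(f(y)-f(x),\,2\sigma^2/k\big).\tag{5}$$
As before, we start with the algorithm without sampling.

**Theorem 5.** *Under additive Gaussian noise, the (1+1)-EA with $k=1$ has expected running time $2^{\Omega(n)}$ on OneMax if $\sigma^2\ge1$, and on LeadingOnes if $\sigma^2\ge n^2$.*

*Proof.* Let $u=|x|_0/n$. With probability at least $(1-u)/e$, mutation flips one 1-bit and nothing else. In both settings, this lowers the fitness by at most $\sigma$. By Eq. (5), the offspring is then accepted with probability at least $c=P(Z\ge1/\sqrt2)>0$, where $Z$ is standard normal. Thus $s(x)\ge c(1-u)/e\ge u/2$ for $u$ below a small constant, and Lemma 2 applies. ∎

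A sample size of order $\sigma^2\log n$ removes this difficulty. Akimoto et al. (2015) obtained a similar logarithmic overhead for rounded sample means.

**Theorem 6.** *Under additive Gaussian noise, the (1+1)-EA with $k\ge8\sigma^2\ln(2n)$ has expected running time $O(kn^2)$ on both OneMax and LeadingOnes. In particular, if $\sigma^2$ is polynomially bounded, both $k=\lceil n\sigma^2/\log n\rceil$ and $k=\lceil12en^2\sigma^2\rceil$ give polynomial expected running time.*

*Proof.* If $f(y)<f(x)$, the mean in Eq. (5) is at most $-1$. The standard bound $P(Z\ge t)\le e^{-t^2/2}$ for $t\ge0$ gives
$$P(\hat f(y)\ge\hat f(x))\le e^{-k/(4\sigma^2)}\le\frac1{4n^2},$$
so Lemma 3 applies. Both of the stated sample sizes are at least $8\sigma^2\ln(2n)$ for large $n$. ∎

This completes the proof of every entry of Table 1.

## 5 Conclusion

We have derived the exponential speedups of Qian et al. (2018) from additive drift and elementary estimates. The proofs also explain the transition on OneMax under one-bit noise with $p=1$. Near the optimum, improvements occur with probability about $u/e$, where $u$ is the fraction of 0-bits. With one or two samples, a single inverted pair can cause a setback, and setbacks are more frequent than improvements. With three or more samples, a setback needs at least two inverted pairs, so its probability falls to $O(u^2)$.
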